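# A converse Lyapunov theorem for port-Hamiltonian systems with an oscillating interface

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two systems of $n$ conservation laws joined by a passive moving interface. Suppose that the coefficients are constant and that eigenspaces of the two advection matrices intersect in dimension at most one. We show that the frozen-interface generators are then Kato-stable for all interface motions if and only if they have a common quadratic Lyapunov functional on every compact set of positions. This is equivalent to the feasibility of one linear matrix inequality. If the inequality is infeasible, Kato-stability fails for an explicit smooth motion of arbitrarily small amplitude and speed. The same obstruction applies at Lebesgue points of measurable coefficients.

## I. Introduction

Port-Hamiltonian modeling describes a distributed system by its stored energy and by the power passing through its ports [1]. When two media meet at a point $l$, the interface is one more port [2], [3]. For fixed $l$, passive boundary and interface conditions give a generator $A_l$ of a contraction semigroup. A moving interface leads to the problem
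$$\dot x(t)=A_{l(t)}x(t),\qquad x(0)=x_0 .$$
The energy norm depends on $l$, so passivity does not control long products of the frozen semigroups. The required bound on such products is called Kato-stability [4].

Kilian, Maschke, Mironchenko and Wirth [5] proved Kato-stability for two conservation laws with a reflecting interface and proportional diagonal energy densities that agree at one point. Their proof exhibits a quadratic Lyapunov functional common to all $A_l$, and so works for every motion. They also showed that their functional can fail for other densities. This leaves the question of how much more could be proved, for all motions, by another method.

For switched systems in general, quadratic functionals do not suffice. Converse Lyapunov theorems produce non-quadratic functionals [6], and quadratic ones may not exist even in the plane [7]. For switched hyperbolic systems, sufficient stability conditions are given in [8], [9]. Energy accumulation in media that vary in space and time is studied in [10], [11].

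**Contribution.** We show that for a moving interface the quadratic method loses nothing, provided the coefficients are constant and satisfy the eigenspace condition (A) below. Condition (A) always holds for the systems of [5]. We allow any number of conservation laws and any passive interface relation (Section II). The advection matrices need not commute, their speeds may be rationally dependent, and no stability margin is assumed. Section III states the results, including the exact stability constant on the real line. Section IV proves the underlying lower bound, and Section V gives examples.

The closest analogue we know is the exactness of diagonal scaling for time-varying structured uncertainty [12], [13]. There, arbitrary block-diagonal contractions are available as perturbations. Here one can only move a single point, and the main task is to show that this is enough. Constructing a state function by separation, as in Lemma IV.4, is an idea from thermodynamics [14].

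**Notation.** We write $X=L^2([a,b],\mathbb R^n)$ and $Y=L^2(\mathbb R,\mathbb R^n)$. For a positive definite matrix function $G$, we put $\|x\|_G^2=\int x^\top Gx\,dz$. Inequalities between symmetric matrices refer to their quadratic forms.

## II. Port-Hamiltonian Formulation

Let $P_1\in\mathbb R^{n\times n}$ be symmetric and invertible. Let $\mathcal Q^\pm\in L^\infty([a,b],\mathbb R^{n\times n})$ be symmetric and uniformly positive definite. For $l\in(a,b)$, let $\mathcal Q_l$ equal $\mathcal Q^-$ to the left of $l$ and $\mathcal Q^+$ to the right.

The interface and boundary conditions are given by $n$-dimensional subspaces $\mathcal I,\mathcal B\subset\mathbb R^n\times\mathbb R^n$. We assume throughout that they are passive:
$$e_-^\top P_1e_-\le e_+^\top P_1e_+\ \text{ for }(e_-,e_+)\in\mathcal I,\qquad e_b^\top P_1e_b\le e_a^\top P_1e_a\ \text{ for }(e_a,e_b)\in\mathcal B. \tag{1}$$
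The domain $D(A_l)$ consists of all $x\in X$ such that $e=\mathcal Q_lx$ is $H^1$ on each side of $l$, $(e(l^-),e(l^+))\in\mathcal I$ and $(e(a),e(b))\in\mathcal B$. On each side, $A_lx=P_1e'$.

Mapping both subintervals onto one interval, as in [3], gives a boundary port-Hamiltonian operator with $2n$ components and $2n$ independent dissipative boundary conditions. Such an operator generates a contraction semigroup in its energy norm [1, Theorem 7.2.4]. Hence the operators $e^{sA_l}$ are bounded on $X$ uniformly in $s\ge0$ and $l$.

The advection matrices are $B^\pm=-P_1\mathcal Q^\pm$. They are invertible and self-adjoint with respect to $\mathcal Q^\pm$. Denote their distinct eigenvalues by $\lambda_i^\pm$ and their spectral projections by $\Pi_i^\pm$.

We also need the model on the real line, with constant $\mathcal Q^\pm$. The two media generate the groups
$$U_\pm(s)u=\sum_i\Pi_i^\pm u(\cdot-\lambda_i^\pm s),\qquad u\in Y .$$
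For traces $x_\pm$ at an interface, call $\Pi_i^-x_-$ *incoming* if $\lambda_i^->0$, and $\Pi_i^+x_+$ *incoming* if $\lambda_i^+<0$. The other components are *outgoing*.

By Sylvester's law of inertia, the incoming components form a space of dimension $n$. By (1), an element of $\mathcal I$ vanishes if its incoming components do. Thus $\mathcal I$ expresses the outgoing components linearly in terms of the incoming ones. The method of characteristics now defines a semigroup $S_\zeta(s)$ on $Y$ for each interface position $\zeta\in\mathbb R$.

This semigroup has propagation speed at most $c=\max|\lambda_i^\pm|$. It agrees with $U_\pm$ on waves that stay in $\{\pm(z-\zeta)>0\}$. The unitary maps $T_{\varepsilon,y}u=\varepsilon^{-1/2}u((\cdot-y)/\varepsilon)$ satisfy
$$T_{\varepsilon,y}S_\zeta(s)=S_{y+\varepsilon\zeta}(\varepsilon s)T_{\varepsilon,y},\qquad T_{\varepsilon,y}U_\pm(s)=U_\pm(\varepsilon s)T_{\varepsilon,y}. \tag{2}$$
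Let $\mathcal S$ be the set of all finite products of operators $S_\zeta(s)$ with $\zeta\in\mathbb R$ and $s\ge0$.

## III. Stability of the Family of Generators

A *motion* is a continuous map $l:[0,\tau]\to(a,b)$. We use the semigroup form of Kato-stability. It is equivalent to the resolvent form used in [5], by [4, Theorem 5.2.2].

**Definition III.1.** The family $(A_{l(t)})_{t\in[0,\tau]}$ is *Kato-stable* if there are $K\ge1$ and $\omega\in\mathbb R$ such that
$$\big\|e^{s_kA_{l(t_k)}}\cdots e^{s_1A_{l(t_1)}}\big\|\le Ke^{\omega(s_1+\dots+s_k)} \tag{3}$$
for all $k$, all $0\le t_1\le\dots\le t_k\le\tau$ and all $s_j\ge0$.

A motion *oscillates about* $l_0$ if $l-l_0$ takes alternating signs along arbitrarily long increasing sequences of times. For every small $\epsilon>0$, a $\mathcal C^\infty$ example is
$$l(t)=l_0+\epsilon\,e^{-1/t}\sin(1/t),\qquad l(0)=l_0. \tag{4}$$

Fix the values of $\mathcal Q^\pm$ at a point. A *common symmetrizer* is a matrix $H=H^\top>0$ such that $HB^-$ and $HB^+$ are symmetric. Our criterion is the following linear matrix inequality for $H$.

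**(L)** $H$ is a common symmetrizer, and
$$x_+^\top HB^+x_+\le x_-^\top HB^-x_-\qquad\text{whenever }(\mathcal Q^-x_-,\mathcal Q^+x_+)\in\mathcal I .$$

To prove that (L) is necessary we need one assumption.

**(A)** $\dim(\operatorname{ran}\Pi_i^-\cap\operatorname{ran}\Pi_j^+)\le1$ for all $i,j$.

Assumption (A) holds if either medium has simple characteristic speeds. In [5], $n=2$ and the two speeds have opposite signs, so (A) is automatic.

**Theorem III.2.** *Let $\mathcal Q^\pm$ be constant and satisfy (A). Then $\mathcal S$ is bounded if and only if (L) is feasible. In that case, for every common symmetrizer $G$,*
$$\sup_{W\in\mathcal S}\|W\|_G^2=\min\{\kappa:\ \text{(L) has a solution with }G\le H\le\kappa G\}. \tag{5}$$

The proof is given in Section IV. We first derive the consequences on $[a,b]$.

**Theorem III.3.**

*(a) Let $l_0\in(a,b)$ be a Lebesgue point of $\mathcal Q^\pm$ at which (A) holds and (L) is infeasible. Then $(A_{l(t)})$ is not Kato-stable for any motion oscillating about $l_0$.*

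*(b) Let $\mathcal Q^\pm$ be Lipschitz, and suppose that (L) has a Lipschitz solution $H(z)$ on a neighborhood of a compact interval $J\subset(a,b)$. Then there are a positive definite Lipschitz matrix function $\mathcal H$ on $[a,b]$ and a number $\omega$ such that*
$$\langle A_lx,x\rangle_{\mathcal H}\le\omega\|x\|_{\mathcal H}^2,\qquad l\in J,\ x\in D(A_l). \tag{6}$$

*Proof.* (a) Suppose that (3) holds. Form the line model with coefficients $\mathcal Q^\pm(l_0)$, and let $T_\varepsilon$ be $T_{\varepsilon,l_0}$ followed by restriction to $[a,b]$. We claim that for fixed $u\in Y$, $\zeta$ and $s$,
$$\big\|e^{\varepsilon sA_{l_0+\varepsilon\zeta}}T_\varepsilon u-T_\varepsilon S_\zeta(s)u\big\|\to0\qquad(\varepsilon\to0). \tag{7}$$
By uniform boundedness we may take $u\in\mathcal C_c^\infty(\mathbb R\setminus\{\zeta\})$. Then $u(t)=S_\zeta(t)u$ is compactly supported and smooth up to the interface from each side.

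Put $l=l_0+\varepsilon\zeta$, and let $\bar{\mathcal Q}_l$ be $\mathcal Q_l$ with $\mathcal Q^\pm$ frozen at $l_0$. For small $\varepsilon$ and $0\le t\le s$, the function $y(t)=\mathcal Q_l^{-1}\bar{\mathcal Q}_lT_\varepsilon u(t)$ lies in $D(A_l)$, and
$$\dot y-\varepsilon A_ly=(\mathcal Q_l^{-1}\bar{\mathcal Q}_l-I)\,T_\varepsilon\dot u .$$
Since $l_0$ is a Lebesgue point, both this expression and $y-T_\varepsilon u$ tend to zero in $X$, uniformly on $[0,s]$. Duhamel's formula gives (7).

Now let $W=S_{\zeta_k}(s_k)\cdots S_{\zeta_1}(s_1)$. The motion crosses some neighborhood of $l_0$ at least $k$ times. So for small $\varepsilon$ there are $t_1\le\dots\le t_k$ with $l(t_j)=l_0+\varepsilon\zeta_j$. Apply (3) with durations $\varepsilon s_j$ to $T_\varepsilon u$, and use (7) $k$ times. In the limit, $\|Wu\|\le K\|u\|$. This contradicts Theorem III.2.

(b) Choose a smooth cutoff $0\le\chi\le1$ that equals one on $J$ and is compactly supported in the given neighborhood and in $(a,b)$. Let $\mathcal H=H$ on $J$. To the left of $J$ put $\mathcal H=\chi H+(1-\chi)\mathcal Q^-$, and to the right put $\mathcal H=\chi H+(1-\chi)\mathcal Q^+$.

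For $l\in J$ and $B=-P_1\mathcal Q_l$, the matrix $\mathcal HB$ is symmetric. Integration by parts on each side of $l$ gives
$$2\langle A_lx,x\rangle_{\mathcal H}=-\big[x^\top\mathcal HBx\big]_a^{l^-}-\big[x^\top\mathcal HBx\big]_{l^+}^b+\int_a^bx^\top\big((\mathcal HB)'-2\mathcal HB'\big)x\,dz .$$
The contribution at $l$ is nonpositive by (L), and the contribution at $a,b$ is nonpositive by (1). The matrix in the integral is bounded independently of $l$. ∎

**Corollary III.4.** *Let $\mathcal Q^\pm$ be constant and satisfy (A). The following are equivalent.*

1. *$(A_{l(t)})$ is Kato-stable for every motion.*
2. *$(A_{l(t)})$ is Kato-stable for one oscillating motion, for instance (4).*
3. *(L) is feasible.*
4. *For every compact interval $J\subset(a,b)$, an estimate of the form (6) holds in some equivalent inner product on $X$.*

*Proof.* Clearly 1 implies 2. Theorem III.3 gives $2\Rightarrow3\Rightarrow4$. Under 4, each $A_l-\omega$ with $l\in J$ is a dissipative generator. So (3) holds with $K=1$ in the new norm for every motion in $J$. ∎

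## IV. The Lower Bound

If $H$ solves (L), every $S_\zeta(s)$ is a contraction for $\|\cdot\|_H$, by the integration by parts above. This proves sufficiency in Theorem III.2 and the inequality "$\le$" in (5). From now on we assume that $\mathcal S$ is bounded.

The idea is to let the interface sweep repeatedly through a large cloud of narrow wave packets, stopping only at those of a chosen shape. If (L) has no suitable solution, some such selection rule amplifies the cloud too much.

### A. The reference norm

**Lemma IV.1.** *A common symmetrizer exists.*

*Proof.* On compactly supported data, $U_\pm(s)$ equals $S_\zeta(s)$ for a distant $\zeta$. So the products of the operators $U_\pm(s)$, $s\ge0$, are uniformly bounded. By Plancherel's theorem, so are the products of the matrices $e^{-isB^\pm}$, $s\ge 0$. Their closure is a compact semigroup of matrices with determinant of modulus one, hence a compact group. Averaging over Haar measure gives an invariant Hermitian matrix $G_0>0$. Differentiation gives $G_0B^\pm=(B^\pm)^\top G_0$. Take the real part of $G_0$. ∎

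Fix any common symmetrizer $G$ and use its inner product on $\mathbb R^n$ and $Y$. All $\Pi_i^\pm$ are then orthogonal projections. Put $M=\sup_{W\in\mathcal S}\|W\|$. It remains to solve (L) with $G\le H\le M^2G$.

### B. Operations on random wave packets

Let $\Omega=[0,1]$ with Lebesgue measure. We define three operations on $L^2(\Omega,Y)$.

- A *shuffle* is a map $\Sigma_\pm\xi=\sum_i\Pi_i^\pm\,\xi\circ\theta_i$, where the $\theta_i:\Omega\to\Omega$ are independent and uniformly distributed. It is an isometry.
- A *gate* is an operator $U_-(-s)S_\zeta(s)$ with $s\ge0$. A *random gate* is a gate depending measurably on the point of $\Omega$ and taking finitely many values. The identity is a gate.
- A *round* is a map $\xi\mapsto R\,\Sigma_+\Sigma_-\xi$, where $R$ is a random gate.

**Lemma IV.2.** *Every finite composition of rounds has norm at most $M$.*

*Proof.* Write the composition as
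$$\xi^q=R_q\Sigma_{\sigma_q}\xi^{q-1},\qquad q=1,\dots,2k,$$
where $\sigma_q=-$ and $R_q=I$ for odd $q$, and $\sigma_q=+$ for even $q$. The shuffles may depend on $q$. By density, assume that $\xi^0$ takes finitely many values, all compactly supported. The same then holds for each $\xi^q$. Fix $\delta\in(0,1)$.

*Step 1: nodes.* Choose $0=t_0<\dots<t_{2k}$ such that the numbers
$$\sum_q(t_q-t_{q-1})\lambda^{\sigma_q}_{i_q} \tag{8}$$
are distinct for distinct words $(i_1,\dots,i_{2k})$. This excludes only finitely many hyperplanes.

For small $\eta>0$, let $L_q$ be the line $t=t_q+\eta z$ if $q\ge2$ is even, and the line $t=t_q$ otherwise. Parametrize these lines by $z$. Following rays of speed $\lambda_i^{\sigma_q}$ from $L_{q-1}$ to $L_q$ defines an invertible affine map $g_{q,i}$ of $\mathbb R$. As $\eta\to0$, its coefficients converge to those of the translation by $(t_q-t_{q-1})\lambda_i^{\sigma_q}$.

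The affine group is metabelian. So the free metabelian group $\Gamma$ on the symbols $g_{q,i}$ acts on $\mathbb R$ for every small $\eta$. Let $w$ range over the words $g_{2k,i_{2k}}\cdots g_{1,i_1}$. Solvable groups satisfy Følner's condition, so there is a nonempty finite set $\Phi\subset\Gamma$, independent of $\eta$, with
$$\sum_w|w\Phi\,\triangle\,\Phi|\le\delta|\Phi| .$$
The function $f(z)=\#\{g\in\Phi:g(0)=z\}$ satisfies $\sum_w\|f\circ w^{-1}-f\|_{\ell^1}\le\delta\|f\|_{\ell^1}$. Both sides are sums over the level sets $\{f\ge j\}$, $j\geq 1$. Hence one nonempty level set $F_0$ satisfies $\sum_w|wF_0\triangle F_0|\le\delta|F_0|$. In particular,
$$F^\circ=\bigcap_wwF_0\quad\text{satisfies}\quad|F^\circ|\ge(1-\delta)|F_0| .$$

Put $F_q=\bigcup_ig_{q,i}F_{q-1}$, and call the corresponding points of $L_q$ *nodes*. Since $\Phi$ is fixed, all $F_q$ stay in a bounded interval as $\eta\to0$. We can therefore fix $\eta$ so small that:

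- $c\eta<1/2$;
- all nodes of level $q-1$ precede all nodes of level $q$ in time;
- for every $z\in F^\circ$, the points $w^{-1}z$ are distinct, by (8).

*Step 2: profiles.* Let $u_{0,z}$, $z\in F_0$, be independent copies of $\xi^0$. For $z\in F_q$ define
$$\hat u_{q,z}=\sum_i\Pi_i^{\sigma_q}u_{q-1,\,g_{q,i}^{-1}z},\qquad u_{q,z}=R_{q,z}\hat u_{q,z},$$
where profiles outside $F_{q-1}$ are zero. The gate $R_{q,z}$ is drawn, with fresh randomness, from the conditional law of $R_q$ given $\Sigma_{\sigma_q}\xi^{q-1}=\hat u_{q,z}$. If that event has probability zero, take $R_{q,z}=I$.

For $z\in F^\circ$, all ancestors of $z$ are nodes. They are distinct at every level, since a coincidence would propagate back to level $0$. So the profiles combined at each ancestor are independent. By induction, $u_{2k,z}$ has the law of $\xi^{2k}$.

*Step 3: interface positions.* Fix an outcome of Step 2 and a small $\varepsilon>0$. Start from $\sum_{z\in F_0}T_{\varepsilon,z}u_{0,z}$. We choose piecewise constant interface positions so that each node $(z,t_*)$ of level $q\ge1$ absorbs the wave
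$$U_{\sigma_q}(t-t_*)T_{\varepsilon,z}\hat u_{q,z}$$
and emits the wave $U_{-\sigma_q}(t-t_*)T_{\varepsilon,z}u_{q,z}$. By the definition of $g_{q,i}$, the spectral components emitted at one level are exactly those absorbed at the next. Each wave is supported within $O(\varepsilon)$ of the rays through its node.

Initially the interface is far to the right. At time $t_q$ with $q$ odd, it jumps from far right to far left. This changes the medium of all waves and realizes level $q$.

For even $q$, let $z_1<\dots<z_N$ be the points of $F_q$. Let $\tau_j=t_q+\eta z_j$ be their times and $U_-(-s_j)S_{\zeta_j}(s_j)$ their gates. Place the interface

- far to the left until $\tau_1$;
- at $z_j+\varepsilon\zeta_j$ during $[\tau_j,\tau_j+\varepsilon s_j]$;
- at $(z_j+z_{j+1})/2$ during $[\tau_j+\varepsilon s_j,\tau_{j+1}]$, for $j<N$;
- far to the right after $\tau_N+\varepsilon s_N$.

For $t\in[\tau_j,\tau_{j+1}]$, a ray through a node with index $i\le j$ has position at most
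$$z_i+c\eta(z_{j+1}-z_i)\le z_j+c\eta(z_{j+1}-z_j)<(z_j+z_{j+1})/2 .$$
Symmetrically, rays through nodes with $i>j$ are strictly to the right of this midpoint. At time $\tau_j$, rays through nodes with $i<j$ are strictly to the left of $z_j$, and those with $i>j$ are strictly to the right.

Thus, for small $\varepsilon$, the wave belonging to node $j$ is to the right of the interface before $\tau_j$ and to its left after $\tau_j+\varepsilon s_j$. In between, by (2), it is mapped to
$$T_{\varepsilon,z_j}S_{\zeta_j}(s_j)\hat u_{q,z_j}=U_-(\varepsilon s_j)T_{\varepsilon,z_j}u_{q,z_j}.$$
By linearity this realizes level $q$.

The whole evolution is an element of $\mathcal S$. In the initial and final states, components of different speeds are orthogonal. Components of the same speed lie on distinct parallel rays, so they have disjoint supports for small $\varepsilon$. Hence, for every outcome,
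$$\sum_{z\in F_{2k}}\|u_{2k,z}\|^2\le M^2\sum_{z\in F_0}\|u_{0,z}\|^2 .$$
Taking expectations gives $(1-\delta)\|\xi^{2k}\|^2\le M^2\|\xi^0\|^2$. Let $\delta\to0$. ∎

Let $p(\xi)$ be the supremum of the norms of all images of $\xi$ under compositions of rounds, the empty composition included. Then $p$ is a norm, rounds do not increase it, and
$$\|\xi\|\le p(\xi)\le M\|\xi\|. \tag{9}$$
We need three further properties.

**(P1)** *$p(\xi)$ depends only on the law of $\xi$. It is continuous under convergence in law together with convergence of $\mathbb E\|\xi\|^2$.*

Indeed, if $\theta$ preserves measure, a shuffle of $\xi\circ\theta$ is a shuffle of $\xi$. So $p(\xi\circ\theta)\le p(\xi)$. This proves the first assertion for simple variables, and approximation gives it in general. The second follows from (9) and Skorokhod's representation theorem.

**(P2)** *Replacing $\xi$ on an event by its mean over that event does not increase $p$.*

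Take $\theta$ measure-preserving, ergodic on the event and equal to the identity elsewhere. The new variable is the $L^2$ limit of the Cesàro means of $\xi\circ\theta^j$.

**(P3)** *If shuffles preserve the law of $\xi$, then $p(R\xi)\le p(\xi)$ for every random gate $R$.*

Choose the shuffles so that $\Sigma_+\Sigma_-\xi$ is independent of some uniform variable. Use that variable to construct $R'$ such that $(R',\Sigma_+\Sigma_-\xi)$ has the law of $(R,\xi)$, and apply (P1).

### C. Equilibria

Let $E_1,\dots,E_m$ be the nonzero spaces of the form $\operatorname{ran}\Pi_i^-\cap\operatorname{ran}\Pi_j^+$. They are mutually orthogonal. Let $E_0$ be the orthogonal complement of their sum. All these spaces are invariant under every $\Pi_i^\pm$. Write $u=u_0+\dots+u_m$ and $Y=Y_0\oplus\dots\oplus Y_m$ accordingly.

Let $Z=\mathcal F\otimes\mathbb R^n$, where $\mathcal F\subset L^2(\mathbb R)$ is finite-dimensional, and put $Z_0=Z\cap Y_0$. On symmetric operators on $Z_0$, let $\mathsf P$ be the Hilbert–Schmidt orthogonal projection onto those commuting with all $\Pi_i^\pm$.

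A $Z$-valued variable $\xi$ is an *equilibrium* if $\xi_0,\dots,\xi_m$ are independent and $\xi_0$ is a centered Gaussian whose covariance $C$ satisfies $C=\mathsf PC$. Shuffles preserve the law of an equilibrium.

**Lemma IV.3.** *Let $\xi\in L^2(\Omega,Z)$ be centered. Let $\xi^*$ be an equilibrium with $\operatorname{Cov}\xi_0^*=\mathsf P\operatorname{Cov}\xi_0$, such that $\xi^*_\beta$ has the law of $\xi_\beta$ for $\beta\ge1$. Then $p(\xi^*)\le p(\xi)$.*

*Proof.* We have $(\Sigma_+\Sigma_-)^k\xi=\sum_w\Pi_w\xi^w$. Here the $\xi^w$ are independent copies of $\xi$, and $\Pi_w$ ranges over the products of $k$ factors $\Pi_j^+\Pi_i^-$. Moreover $\sum_w\|\Pi_wu\|^2=\|u\|^2$.

For $\beta\ge1$, exactly one word acts on $E_\beta$ as the identity, and the others annihilate it. These $m$ words are distinct.

On $E_0$, the ranges of $\Pi_i^-$ and $\Pi_j^+$ intersect trivially. So there is $\vartheta<1$ with $\|\Pi_w|_{E_0}\|\le\vartheta^k$. Omitting the $m$ special words therefore changes the $E_0$ component by $o(1)$ in $L^2$, and makes it independent of the other components. For every $\varepsilon>0$,
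$$\sum_w\mathbb E\big[\|\Pi_w\xi_0\|^2;\ \|\Pi_w\xi_0\|>\varepsilon\big]\le\mathbb E\big[\|\xi_0\|^2;\ \vartheta^k\|\xi_0\|>\varepsilon\big]\to0 .$$
This is Lindeberg's condition.

The covariance of the $E_0$ component is $(\mathsf P_+\mathsf P_-)^k\operatorname{Cov}\xi_0$, where $\mathsf P_\pm C=\sum_i\Pi_i^\pm C\Pi_i^\pm$. The maps $\mathsf P_\pm$ are orthogonal projections, so $(\mathsf P_+\mathsf P_-)^k\to\mathsf P$. By the central limit theorem, $(\Sigma_+\Sigma_-)^k\xi$ converges in law to $\xi^*$. All these variables have the same $L^2$ norm, so (P1) applies. ∎

### D. Construction of the Lyapunov functional

Let $\mathcal K$ be the set of functions on $Y$ of the form
$$V(u)=\langle Du_0,u_0\rangle+\sum_{\beta=1}^m\phi_\beta(u_\beta). \tag{10}$$
Here $D$ is a self-adjoint operator on $Y_0$ that commutes with all $\Pi_i^\pm$ and satisfies $I\le D\le M^2I$. Each $\phi_\beta$ is an arbitrary even function with $\|f\|^2\le\phi_\beta(f)\le M^2\|f\|^2$. The set $\mathcal K$ is convex. It is compact under pointwise convergence, by weak operator compactness and Tychonoff's theorem.

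**Lemma IV.4.** *There is $V\in\mathcal K$ with $V(Ru)\le V(u)$ for all gates $R$ and all $u\in Y$.*

*Proof.* Suppose not. By compactness, finitely many of these inequalities are already inconsistent. Separation in finite dimensions gives gates $R_j$, profiles $u^j$ and weights $w_j\ge0$ with $\sum_jw_j=1/4$ such that
$$\sum_jw_j\big(V(R_ju^j)-V(u^j)\big)>0\qquad\text{for all }V\in\mathcal K. \tag{11}$$

*Step 1: a segment of equilibria.* Choose $Z$ containing all $u^j$ and $R_ju^j$. For $\beta\ge1$, let $\Lambda_\beta$ be the finite set of nonzero vectors among $\pm u^j_\beta$ and $\pm(R_ju^j)_\beta$.

Consider parameters $\gamma=(C,\nu_1,\dots,\nu_m)$, where $C=\mathsf PC$ and $\nu_\beta$ is an even signed measure on $\Lambda_\beta$. Put
$$\mathcal E(\gamma)=\operatorname{tr}C+\sum_\beta\int\|f\|^2\,d\nu_\beta(f).$$
If $C\ge0$ and each $\nu_\beta$ is nonnegative with mass at most one, then $\gamma$ describes an equilibrium $\xi_\gamma$, the remaining mass being placed at zero. It satisfies $\|\xi_\gamma\|^2=\mathcal E(\gamma)$.

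For $u$ among the $u^j$ and $R_ju^j$, let $\gamma(u)$ have components $\mathsf P(u_0\otimes u_0)$ and $\frac12(\delta_{u_\beta}+\delta_{-u_\beta})|_{\Lambda_\beta}$. Put
$$\Delta_j=\gamma(R_ju^j)-\gamma(u^j),\qquad\Delta=\sum_jw_j\Delta_j=\Delta^+-\Delta^-,$$
where each component is split into its positive and negative parts.

We now make a particular choice of $V$. Let $D=M^2I$ on the negative spectral subspace of the operator component of $\Delta$, and $D=I$ on its orthogonal complement in $Y_0$. Let $\phi_\beta(f)=M^2\|f\|^2$ at the negative atoms of $\Delta$, and $\phi_\beta(f)=\|f\|^2$ elsewhere. This $V$ belongs to $\mathcal K$, and (11) becomes
$$\mathcal E(\Delta^+)>M^2\mathcal E(\Delta^-).$$

Let $\iota$ consist of the identity on $Z_0$ and the counting measures on the $\Lambda_\beta$. Put
$$\gamma_t=(1-t)\Delta^-+t\Delta^++\alpha\iota,\qquad0\le t\le1 .$$
Fix $\alpha>0$ so small that all masses are at most $1/2$ and
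$$\mathcal E(\gamma_1)>M^2\mathcal E(\gamma_0). \tag{12}$$
This segment has a compact neighborhood $\mathcal N$ on which $C$ is uniformly positive definite and every point of $\Lambda_\beta\cup\{0\}$ has probability bounded away from zero.

*Step 2: moving along the segment.* Let $y$ be uniform on the ball of radius $\delta$ in $Z_0$, with $y=0$ if $Z_0=\{0\}$. Let $\mu_j$ be the law of $\pm(u^j+y)$ with an independent fair sign. By the choice of $\mathcal N$, there is $h_0>0$, depending on $\delta$, such that the law of $\xi_\gamma$ dominates $h_0\mu_j$ for all $\gamma\in\mathcal N$ and all $j$.

Let $0<h\le h_0$. We can then realize $\xi_\gamma$ with two disjoint events of probability $h/2$, on which it is distributed as $u^j+y$ and as $-(u^j+y)$. Apply $R_j$ on these events and the identity elsewhere. Then average over each of the two events, which gives the values $\pm R_ju^j$.

The resulting variable is symmetric and $Z$-valued. By (P3), (P2) and Lemma IV.3,
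$$p(\xi_{\gamma'})\le p(\xi_\gamma),\qquad\text{where }\gamma'=\gamma+h\Delta_j-h(\mathsf P\operatorname{Cov}y,0,\dots,0).$$

Starting from $\gamma_0$, perform this step with $h=w_j/N$ for each $j$ with $w_j>0$, and repeat the cycle $N$ times. All parameters stay within $O(\delta^2+1/N)$ of the segment. So every step is admissible if we first take $\delta$ small and then $N$ large. The final parameter has energy at least $\mathcal E(\gamma_1)-\delta^2$. By (9),
$$\mathcal E(\gamma_1)-\delta^2\le p(\xi_{\gamma_0})^2\le M^2\mathcal E(\gamma_0).$$
For small $\delta$ this contradicts (12). ∎

*Completion of the proof of Theorem III.2.* The functions $V$ of Lemma IV.4 form a nonempty compact convex set. By (2), this set is invariant under the continuous affine maps
$$V\mapsto\alpha^{-2}V(\alpha T_{\varepsilon,y}\,\cdot),\qquad\alpha,\varepsilon>0,\ y\in\mathbb R .$$
Apply the Markov–Kakutani theorem to the translations. On their fixed set, apply it again to the remaining maps, which commute there. This gives a $V$ invariant under all of them.

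By invariance, $V(x1_I)=|I|\,V(x1_{[0,1]})$ for every $x\in\mathbb R^n$ and every bounded interval $I$. The function $x\mapsto V(x1_{[0,1]})$ is quadratic on $E_0$. On $E_\beta$ with $\beta\ge1$ it is even and homogeneous of degree two. By (A), $E_\beta$ is a line, so the function is quadratic there too. In view of (10),
$$V(x1_I)=|I|\,\langle\hat Hx,x\rangle,$$
where $\hat H$ is self-adjoint, commutes with all $\Pi_i^\pm$ and satisfies $I\le\hat H\le M^2I$. Thus $H=G\hat H$ is a common symmetrizer with $G\le H\le M^2G$.

Finally, let $(\mathcal Q^-x_-,\mathcal Q^+x_+)\in\mathcal I$. The function
$$u(z,t)=\sum_i1_{[0,1]}(t-z/\lambda_i^\pm)\,\Pi_i^\pm x_\pm,\qquad\pm z>0,$$
solves the line model with the interface at $0$. By (10), $V(v)=\sum_iV(\Pi_i^-v)$ for all $v\in Y$. Together with translation invariance, this shows that $U_-$ preserves $V$. Lemma IV.4 therefore gives
$$V(u(\cdot,t))\le V(u(\cdot,-t)),\qquad t>1. \tag{13}$$

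The state $u(\cdot,-t)$ consists of one box of length $|\lambda_i^\pm|$ for each incoming component. The state $u(\cdot,t)$ consists of one such box for each outgoing component. As $t\to\infty$, the boxes move apart. Since $D$ commutes with translations and distant translates tend weakly to zero, the cross terms in $\langle Du_0,u_0\rangle$ vanish in the limit.

The functions $\phi_\beta$ produce no cross terms. Indeed, if $0\ne x\in E_\beta$ and $B^\pm x=\lambda^\pm x$, then
$$-\lambda^\pm x^\top P_1^{-1}x=x^\top\mathcal Q^\pm x>0 .$$
So $\lambda^-$ and $\lambda^+$ have the same sign, and $E_\beta$ is incoming on exactly one side. Hence at most one box in each state has an $E_\beta$ component.

Letting $t\to\infty$ in (13), we obtain
$$\sum_{\text{outgoing}}|\lambda_i^\pm|\,\langle\hat H\Pi_i^\pm x_\pm,\Pi_i^\pm x_\pm\rangle\le\sum_{\text{incoming}}|\lambda_i^\pm|\,\langle\hat H\Pi_i^\pm x_\pm,\Pi_i^\pm x_\pm\rangle .$$
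This is the inequality $x_+^\top HB^+x_+\le x_-^\top HB^-x_-$. So $H$ solves (L), and (5) follows. ∎

## V. Examples

In each example, the boundary condition is any passive one.

**Example V.1 (an exact contrast threshold).** Let $P_1=-I$. Let $\mathcal Q^-=\Lambda$ be constant and diagonal with distinct positive entries, and let $\mathcal Q^+=\rho\Lambda$ with $\rho>0$. Take the interface relation $e_+=\Theta e_-$, where $\|\Theta\|\le1$ in the Euclidean operator norm.

The common symmetrizers are the positive diagonal matrices. Put $D^2=H\Lambda^{-1}$ in (L). Corollary III.4 shows that the family is Kato-stable for all motions if and only if
$$\|D\Theta D^{-1}\|^2\le\rho\quad\text{for some positive diagonal }D .$$
The number $\inf_D\|D\Theta D^{-1}\|$ appears in [15] in a sufficient condition for boundary stabilization. Here its square is the exact threshold for $\rho$, for every choice of the distinct speeds.

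**Example V.2 (an ideal interface).** Let $\mathcal Q^\pm$ be constant and satisfy (A), and let the interface relation be $e_+=e_-$. With $y=B^-x_-=B^+x_+$, the inequality in (L) reads
$$y^\top H\big((B^-)^{-1}-(B^+)^{-1}\big)y\ge0 .$$
So Kato-stability for all motions holds exactly when a common symmetrizer exists and $(B^-)^{-1}-(B^+)^{-1}$ has nonnegative spectrum. For $P_1=-I$, this is the condition $\mathcal Q^-\le\mathcal Q^+$. In particular, stable pairs of media need not commute.

**Example V.3 (the setting of [5]).** Let $n=2$ and $P_1=-\begin{bmatrix}0&1\\1&0\end{bmatrix}$, and let $\mathcal Q^\pm$ be diagonal and $\mathcal C^1$. The interface relation is
$$e_{-,2}=e_{+,2}=r(e_{-,1}-e_{+,1}),\qquad r\ge0 .$$
Fix a point and write $\mathcal Q^-=\operatorname{diag}(q_1,q_2)$. A common symmetrizer exists only if $\mathcal Q^+=\rho\mathcal Q^-$ for a scalar $\rho$. Up to a factor, it has diagonal entries $q_1,q_2$ and off-diagonal entry $h\sqrt{q_1q_2}$, where $|h|<1$.

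In the variables $v_i=e_i/\sqrt{q_i}$, the inequality in (L) is $\rho F(v_-)-F(v_+)\ge0$, where $F(v)=2v_1v_2+h|v|^2$. If $r=0$ or $\rho=1$, the choice $h=0$ works. If $r>0$, then $v_+=(y,f)$ and $v_-=(y+sf,f)$ with $s=r^{-1}\sqrt{q_2/q_1}$. The resulting quadratic form in $(y,f)$ has determinant
$$-(1-h^2)(\rho-1)^2-\rho h^2s^2,$$
which is negative if $\rho\ne1$.

By Theorem III.3, Kato-stability for all smooth motions holds exactly when $\mathcal Q^+=\rho(z)\mathcal Q^-$ and either $r=0$ or $\rho\equiv1$. For diagonal media that are not identical, the proportionality and the condition $r=0$ assumed in [5] are thus unavoidable. The normalization $\rho(0)=1$ is not needed.

## VI. Conclusions

For constant coefficients satisfying (A), no argument can prove Kato-stability for all motions beyond the reach of quadratic Lyapunov functionals. The inequality (L) decides the question, and the single motion (4) detects every failure.

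Assumption (A) was used only to make a homogeneous function on $E_\beta$ quadratic, and we do not know whether it can be removed. For variable coefficients, a gap remains between pointwise feasibility of (L) and the existence of a Lipschitz solution. Our necessary condition does not cover a prescribed motion with finitely many turning points, and we make no claim about the generation of an evolution family.
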